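# Design-free stability and variation bounds for local polynomial smoothing across bandwidths

Claude

*Autonomous unpublished manuscript*

## Abstract

Local polynomial smooths of a data set at decreasing bandwidths define a multiscale decomposition, whose details are the differences between successive smooths. This paper studies the decomposition in $L^2$ of an arbitrary design, in any dimension, for any polynomial degree and any unimodal, compactly supported, Hölder continuous kernel. There are two main results. First, for geometrically decreasing bandwidths the decomposition is a frame, with bounds independent of the design, the sample size and the number of scales. Second, if the bandwidths are chosen freely at each point after seeing the data, the worst case size of the details is, up to a constant, that of the increments of Brownian motion. In particular, $M$ free bandwidths inflate the energy by a factor of order at most $\log\log M$, and this order is attained. As a consequence, the unmodified local polynomial estimator is consistent at the sample points, uniformly over the usual range of bandwidths, for every distribution with a square integrable response.

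## 1 Introduction

A multiscale local polynomial transform [Jansen, 2013] represents irregularly spaced data by offsets from local polynomial smooths at successive resolution levels. Jansen and Amghar [2017] treat the bandwidths as scales, which the user may tune on the data. They control the variance by orthogonal prefilters, and they enlarge the bandwidths by a logarithmic factor so that windows with too few points are rare. Multivariate data are left to future research. One question underlies these issues. Does the size of the offsets measure the size of the data, however irregular the design and however the bandwidths were selected?

This paper answers the question for the direct form of the transform, in which every level smooths the observations themselves instead of a prefiltered subsample. The kernel must be unimodal, compactly supported and Hölder continuous. The design needs no regularity at all. It may have clusters or gaps, or lie on a curve or a fractal, and the local design matrices may be singular at every scale. Theorem 1 gives frame bounds that do not depend on the design. Theorem 2 determines, up to a constant, the cost of choosing the bandwidths separately at every point.

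Stable decompositions on arbitrary designs are known when the polynomials are fitted on the cells of nested partitions [Alpert, 1993, Rahm et al., 2021, Harbrecht and Multerer, 2025]. The closest constructions with overlapping windows restrict the design. The Littlewood–Paley theory of Tolsa [2001] uses specially built averages and a growth condition that excludes atoms. The smooth Alpert frames of [arXiv:2612.15308] need a doubling measure. Theorem 1 concerns the ordinary smoother and needs neither condition.

Theorem 2 is a variation inequality. Such inequalities go back to Lépingle [1976] for martingales, and are known for convolution averages [Jones et al., 1998, 2008]. Weighted versions assume Muckenhoupt conditions [Zorin-Kranich, 2020, Duong et al., 2018]. Polynomial fitting on a general design corresponds to a matrix weight with no such condition. For those weights, the embedding theorem of Culiuc and Treil [2015] yields a maximal inequality along nested partitions. To our knowledge, variation and jump inequalities were not known even in that setting.

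The plan of comparing a smoother with a dyadic decomposition, and of treating each octave of bandwidths separately, is taken from Jones et al. [1998]. Random dyadic grids are borrowed from Nazarov et al. [2003]. The main new step is that the coefficient of one added regressor is an ordinary martingale under a suitable measure on the *cells* of the partitions.

Section 2 defines the transform and states the frame bounds, which are proved in Section 3. Section 4 deals with freely chosen bandwidths, and Section 5 gives statistical consequences. The last section discusses the scope of the results. Some proofs are deferred to the appendices.

## 2 Multiscale local polynomial decompositions on a general design

### 2.1 Forward and inverse transform

A *design* is a finite Borel measure $\mu$ on $\mathbb R^D$ with compact support. The main example is $\mu=\sum_{i=1}^n\delta_{x_i}$, where a function $f\in L^2(\mu)$ is a vector of observations. We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and $|\cdot|$ for the maximum norm on $\mathbb R^D$. For a weight $w\ge0$, put $\langle f,g\rangle_w=\int fgw\,d\mu$, with seminorm $\|\cdot\|_w$. For a set $B$, the notation $\|f\|_B$ refers to $w=1_B$.

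Let $\Pi$ be the space of polynomials of degree less than $\widetilde p$, where $\widetilde p\geq 1$, and let $m=\dim\Pi$. Throughout, the kernel $K:\mathbb R^D\to[0,1]$ has $K(0)=1$, vanishes for $|u|\ge1$, and satisfies, for some $A>0$ and $\alpha\in(0,1]$,

$$|K(u)-K(v)|\le A|u-v|^\alpha,\qquad K(tu)\ge K(u)\quad(0\le t\le1).\tag{1}$$

The cosine, Epanechnikov, triangular and tricube kernels qualify. Fix $\rho\in(0,1)$ such that $K(u)\ge1/2$ for $|u|\le\rho$. Unless stated otherwise, $C$ denotes a constant depending only on $D$, $\widetilde p$ and $K$.

Let $P_wf$ be a minimiser of $\|f-q\|_w$ over $q\in\Pi$. Two minimisers agree $\mu$-almost everywhere on $\{w>0\}$. If $w$ is continuous, $x\in\operatorname{supp}\mu$ and $w(x)>0$, the value $P_wf(x)$ is therefore unique. So the local polynomial smoother

$$S_hf(x)=P_wf(x),\qquad w(y)=K\big((y-x)/h\big),\tag{2}$$

is defined on $\operatorname{supp}\mu$ for every $h>0$, without regularisation. We put $S_0f=f$.

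**Definition 1** *Let $h_L\ge h_{L+1}\ge\dots\ge h_{J-1}$ be positive measurable functions on $\operatorname{supp}\mu$. Put $s_j(x)=S_{h_j(x)}f(x)$ for $j<J$, and $s_J=f$. The direct multiscale local polynomial transform is*

$$Tf=(s_L,d_L,\dots,d_{J-1}),\qquad d_j=s_{j+1}-s_j,\qquad\|Tf\|^2=\|s_L\|^2+\sum_j\|d_j\|^2.$$

*In a recentred transform, the kernel used for $s_j(x)$ is centred at a point $z_j(x)$, measurable in $x$, with $|z_j(x)-x|\le\rho h_j(x)/2$. The fitted polynomial is still evaluated at $x$.*

Summing the components recovers $f$. Processed coefficients can be inverted by the least squares inverse $T^\dagger=(T^*T)^{-1}T^*$, whose norm is controlled by the next result.

### 2.2 Frame bounds

**Theorem 1** *Let the kernel be as in Section 2.1, and let every $h_j$ be Lipschitz with constant $\Lambda\geq0$. There is a constant $C=C(D,\widetilde p,K,\Lambda)$ such that the following hold for every design, every number of levels and every $f\in L^2(\mu)$.*

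1. *$\|Tf\|^2\le C\|f\|^2$.*
2. *Suppose that, for some integer $\nu\ge1$, $h_{j+\nu}\le h_j/2$ whenever both are defined. Then*
$$(C\nu)^{-1}\|f\|^2\le\|Tf\|^2\le C\|f\|^2.\tag{3}$$
3. *Under the condition in 2, a recentred transform satisfies (3) with upper constant $C\nu$.*

**Proof.** See Section 3.3.

Both constant bandwidths and nearest neighbour bandwidths are Lipschitz. Since the constants are uniform, the inequalities also hold when the bandwidths are tuned on the data within the stated class.

**Remark 1** *(subsampling)* Take $n$ points in $[0,1]^D$, $L=0$, $h_j=2^{-j}$ and $2^{J}\asymp n^{1/D}$. Let $z_j(x)$ be the centre of the cell of the lattice $\rho2^{-j}\mathbb Z^D$ containing $x$. For $j\le J-2$, the detail $d_j$ is a polynomial on each cell of level $j+1$, so it has at most $m$ orthonormal coordinates there. The transform then has $\mathcal O(n)$ coefficients, and its condition number is bounded independently of the points.

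**Remark 2** The exponent two is essential. Take local linear smoothing on the line, with $\mu=b\delta_0+\delta_1+t^{-2}\delta_t$ and data vanishing at $0$. Let $h\to\infty$ and then $b\to\infty$. On $\{1,t\}$, the smoother tends to the orthogonal projection onto $e(x)=x/\sqrt2$. Its norm in $L^r$ is $\|e\|_{L^r}\|e\|_{L^{r'}}$, with $r'$ the conjugate exponent. This is unbounded in $t$ for every $r\ne2$.

## 3 Comparison with an orthogonal decomposition

### 3.1 Three estimates for weighted least squares

For an integer $a\ge0$, define the octave $H_a=(2^{-a-1},2^{-a}]$ and the cube $B_a(x)=\{y:|y-x|\le2^{1-a}\}$. Let $\mathcal W_a(x)$ be the set of weights $K((\cdot-z)/h)$ with $h\in H_a$ and $|z-x|\le\rho h/2$. They all vanish outside $B_a(x)$.

The *leverage* of $x\in\operatorname{supp}\mu$ is

$$\ell_w(x)=\sup\{q(x)^2:q\in\Pi,\ \|q\|_w\le1\}.$$

For continuous $w$ with $w(x)>0$, evaluation at $x$ vanishes on polynomials of seminorm zero. Hence there is $\psi_w\in\Pi$ with $q(x)=\langle q,\psi_w\rangle_w$ for all $q\in\Pi$. It satisfies

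$$\ell_w(x)=\psi_w(x)=\|\psi_w\|_w^2,\qquad P_wf(x)=\langle f,\psi_w\rangle_w.$$

The first lemma bounds leverages on average. It replaces the usual assumptions on eigenvalues of the design matrix.

**Lemma 1** *There is a measurable function $\kappa_a$ such that $\ell_w(x)\le\kappa_a(x)$ for almost every $x$ and all $w\in\mathcal W_a(x)$. Its integral over each cell of the lattice $\rho2^{-a-2}\mathbb Z^D$ is at most $2m$. Moreover, for every $g\in L^2(\mu)$,*

$$\int\kappa_a(x)\,\|g\|_{B_a(x)}^2\,d\mu(x)\le C\|g\|^2.\tag{4}$$

**Proof.** On a half-open cell $Q$, put $\kappa_a=2\sum_iq_i^2$, where $(q_i)$ is an orthonormal basis of the image of $\Pi$ in $L^2(Q,\mu)$. Its integral is at most $2m$. For almost every $x\in Q$, all $q\in\Pi$ satisfy $q(x)^2\le\frac12\kappa_a(x)\|q\|_Q^2$. Every $w\in\mathcal W_a(x)$ is at least $1/2$ on $Q$, so $\|q\|_Q^2\le2\|q\|_w^2$. Finally, (4) follows from Fubini's theorem, because $B_a(y)$ meets a bounded number of cells. □

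**Lemma 2** *Let $w=K((\cdot-z)/h)$. Suppose that $g$ is orthogonal to $\Pi$ on every cell of a partition of $\mathbb R^D$ into cubes of side $s$. Then*

$$\|P_wg\|_w^2\le A(s/h)^\alpha\|g\|_{\{w>0\}}^2.$$

**Proof.** Put $\eta=A(s/h)^\alpha$, and let $\underline w$ equal $\inf_Qw$ on each cell $Q$. Then $0\le w-\underline w\le\min(w,\eta)\le\sqrt{w\eta}$. For $q=P_wg$,

$$\|q\|_w^2=\int gqw\,d\mu=\int gq\,(w-\underline w)\,d\mu\le\sqrt\eta\,\|q\|_w\|g\|_{\{w>0\}}.\qquad\square$$

The third lemma is a form of the updating identities of recursive least squares. Write $\mathrm{RSS}_w=\|g-P_wg\|_w^2$.

**Lemma 3** *Let $0\le w\le w'\le1$ be continuous, with $x\in\operatorname{supp}\mu$ and $w(x)>0$. Then*

$$|P_{w'}g(x)-P_wg(x)|^2\le\big(\ell_w(x)-\ell_{w'}(x)\big)\big(\mathrm{RSS}_{w'}-\mathrm{RSS}_w\big),\tag{5}$$

*where both factors are nonnegative, and*

$$\|w\psi_w-w'\psi_{w'}\|^2\le\ell_w(x)-\ell_{w'}(x).\tag{6}$$

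**Proof.** Write $q,q'$ for the two fits, $\psi,\psi'$ for $\psi_w,\psi_{w'}$, and $v=w'-w$. The normal equations give $\langle q'-q,\psi'\rangle_w=\langle q'-g,\psi'\rangle_w=\langle g-q',\psi'\rangle_v$. Also $\langle\psi,\psi'\rangle_w=\psi'(x)=\ell_{w'}(x)$. Therefore

$$\begin{aligned}
q'(x)-q(x)&=\langle q'-q,\psi-\psi'\rangle_w+\langle g-q',\psi'\rangle_v,\\
\mathrm{RSS}_{w'}-\mathrm{RSS}_w&=\|q'-q\|_w^2+\|g-q'\|_v^2,\\
\ell_w(x)-\ell_{w'}(x)&=\|\psi-\psi'\|_w^2+\|\psi'\|_v^2.
\end{aligned}$$

The Cauchy–Schwarz inequality gives (5). Since $w+v\le1$, it also gives the pointwise bound $(w(\psi-\psi')-v\psi')^2\le w(\psi-\psi')^2+v\psi'^2$, and hence (6). □

### 3.2 A square summable remainder

For a real function $u$ on an ordered set $I$, let $V_2(u;I)$ be the supremum of $(\sum_i|u(t_i)-u(t_{i-1})|^2)^{1/2}$ over finite increasing sequences in $I$. If $I$ is split into intervals $I_k$, then

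$$V_2(u;I)^2\le\sum_k\Big(V_2(u;I_k)^2+4\sup_{I_k}|u|^2\Big).\tag{7}$$

Indeed, each $I_k$ contains an end point of at most two increments that join different intervals.

For $\omega\in[0,1)^D$ and $a\ge0$, consider the cubes $\omega+2^{-a}(i+[0,1)^D)$, $i\in\mathbb Z^D$. Let $E_a^\omega$ be the orthogonal projection in $L^2(\mu)$ onto the functions that agree on each cube with an element of $\Pi$. These projections increase to the identity, since dyadic step functions are dense.

**Proposition 1** *For every design and every $f\in L^2(\mu)$, there are a shift $\omega$ and measurable functions $R_a\ge0$ with $\sum_{a\ge0}\|R_a\|^2\le C\|f\|^2$ such that, for almost every $x$ and all $a\geq0$,*

$$\sup_{w\in\mathcal W_a(x)}|P_wf(x)-E_a^\omega f(x)|\le R_a(x),\qquad V_2\big(h\mapsto S_hf(x);H_a\big)\le R_a(x).\tag{8}$$

**Proof.** See Appendix A.

The shift depends on $f$. It is only used in proofs, and plays no role in the transform.

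### 3.3 Proof of Theorem 1

Rescaling the design and the bandwidths together preserves $\Lambda$, so we may assume $h_L\le1$. Take $\omega$ from Proposition 1 and write $E_a=E_a^\omega$.

Among the shifted cubes of all levels $a\geq0$ that meet $\operatorname{supp}\mu$, consider those $Q$ whose side is at most $\inf_{Q\cap\operatorname{supp}\mu}h_j$. The maximal ones partition the support, and these partitions become finer as $j$ grows. Let $F_j$ be the associated piecewise polynomial projections. Put $F_{L-1}=0$, $F_J=\mathrm{Id}$ and $s_{L-1}=0$. The $F_j$ are increasing orthogonal projections.

Suppose that $h_j(x)\in H_a$ and that the maximal cube containing $x$ has side $2^{-b}$. Then $b\ge a$. If $b>0$, its parent contains a support point $y$ with $h_j(y)<2^{1-b}$, so $h_j(x)<(1+\Lambda)2^{1-b}$. In all cases $a\le b<a+b_0$, where $b_0=2+\log_2(1+\Lambda)$. Put

$$R_a'=R_a+\sum_{a\le k<a+b_0}|E_{k+1}f-E_kf|.$$

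By orthogonality, $\sum_a\|R_a'\|^2\le C_1\|f\|^2$ for some $C_1=C_1(D,\widetilde p,K,\Lambda)\geq1$.

Let $e_j=s_j-F_jf$, so that $e_{L-1}=e_J=0$. We have $F_jf(x)=E_bf(x)$, with $b$ nondecreasing in $j$. By (8), on the interval of indices $\{j:h_j(x)\in H_a\}$, both the supremum of $|e_j(x)|$ and the variation $V_2$ of $j\mapsto e_j(x)$ are at most $R_a'(x)$. So (7) gives

$$\sum_{j=L-1}^{J-1}\|e_{j+1}-e_j\|^2\le5C_1\|f\|^2.$$

Since $\sum_j\|F_{j+1}f-F_jf\|^2=\|f\|^2$, part 1 follows.

Under the condition in part 2, an octave contains $h_j(x)$ for at most $\nu$ indices. Hence

$$\sum_j\|e_j\|^2\le C_1\nu\|f\|^2.\tag{9}$$

This uses only the first bound in (8), so it also holds for recentred transforms. It gives the upper bound in part 3.

For the lower bounds, let $G=\lceil16C_1\nu\rceil$. By (9), the sum of $\|e_j\|^2$ over some residue class modulo $G$ is at most $\|f\|^2/16$. List the indices of that class in $[L,J-1]$, together with $L-1$ and $J$, as $j_0<j_1<\cdots$. Consecutive indices differ by at most $G$. Therefore

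$$\begin{aligned}
\|f\|^2&=\sum_i\|F_{j_{i+1}}f-F_{j_i}f\|^2\\
&\le2\sum_i\|s_{j_{i+1}}-s_{j_i}\|^2+8\sum_i\|e_{j_i}\|^2\le2G\|Tf\|^2+\tfrac12\|f\|^2.
\end{aligned}$$

Thus $\|f\|^2\le4G\|Tf\|^2$. □

## 4 The free choice of the bandwidths

### 4.1 Brownian motion as the worst case

We now drop the Lipschitz condition. Each point may have its own bandwidths, selected with full knowledge of the data. What has to be controlled is then the whole path $h\mapsto S_hf(x)$.

**Definition 2** *A gauge is a norm $N$ on finitely supported real sequences which is invariant under permutations and sign changes, has $N(1,0,\dots)=1$, and satisfies $N(\xi+\xi')^2\le N(\xi)^2+N(\xi')^2$ when $\xi$ and $\xi'$ have disjoint supports. Put*

$$V_N(u;I)=\sup_{t_0<\dots<t_k\ \mathrm{in}\ I}N\big(u(t_1)-u(t_0),\dots,u(t_k)-u(t_{k-1})\big).$$

*The Brownian constant of $N$ is $\beta_N=(\mathbb E\,V_N(W;[0,1])^2)^{1/2}$, where $W$ is standard Brownian motion.*

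A gauge is monotone in the absolute values of the entries, and lies between the $\ell^\infty$ and $\ell^2$ norms. In particular $\beta_N\in[1,\infty]$. The argument for (7) applies unchanged to $V_N$. Besides the $\ell^r$ norms with $r\ge2$, two useful gauges are

$$N_*(\xi)=\max_{I\neq\emptyset}\ (\#I)^{-1/2}\sum_{i\in I}|\xi_i|,\qquad N_M(\xi)=\max_{\#I\le M}\Big(\sum_{i\in I}\xi_i^2\Big)^{1/2}.$$

Below, a bound on the norm of a supremum over bandwidths means that the supremum has a measurable majorant satisfying the bound.

**Theorem 2** *Let the kernel be as in Section 2.1. There is a constant $C=C(D,\widetilde p,K)$ such that, for every gauge with $\beta_N<\infty$, every design and every $f\in L^2(\mu)$,*

$$\big\|V_N\big(h\mapsto S_hf;[0,\infty)\big)\big\|\le C\beta_N\|f\|.\tag{10}$$

*Conversely, for any gauge, if (10) holds on all equispaced grids in $[0,1]^D$ with a constant $\Gamma$ in place of $C\beta_N$, then $\Gamma\ge\beta_N$.*

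**Proof.** See Section 4.3 for (10) and Appendix C for the converse.

Up to a constant factor, no design is therefore worse than the equispaced ones. We need two facts about Brownian motion.

**Lemma 4** *If $\beta_N<\infty$, every martingale $(Z_0,\dots,Z_n)$ on a finite probability space satisfies $\mathbb E\,V_N(Z)^2\le25\beta_N^2\,\mathbb E(Z_n-Z_0)^2$.*

**Lemma 5** *We have $\beta_{N_*}<\infty$, and $\beta_{N_M}^2\asymp\log\log M$ for $M\ge3$.*

**Proof.** See Appendix B for both lemmas.

**Corollary 1** *For kernels as in Section 2.1, the following hold for every design and every $f\in L^2(\mu)$.*

1. *Let $n_\lambda(x)$ be the largest number of non-overlapping bandwidth intervals between whose end points $S_hf(x)$ changes by at least $\lambda$. Then*
$$\int\sup_{\lambda>0}\lambda^2n_\lambda(x)\,d\mu(x)\le C\|f\|^2.$$
2. *For $2<r<\infty$, $\ \|V_{\ell^r}(h\mapsto S_hf)\|\le C\,(r/(r-2))^{1/r}\|f\|$.*
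3. *$\|\sup_h|S_hf|\|\le C\|f\|$, and $S_hf\to f$ almost everywhere as $h\to0$.*
4. *For $M=J-L\ge3$ arbitrary bandwidth functions, possibly depending on $f$,*
$$\|Tf\|^2\le C\log\log M\;\|f\|^2.$$
*The order $\log\log M$ cannot be improved, even on equispaced grids.*

**Proof.** The $i$th largest absolute entry of $\xi$ is at most $i^{-1/2}N_*(\xi)$. Parts 1 and 2 thus follow from (10) for $N_*$, using $\sum_ii^{-r/2}\le r/(r-2)$.

The maximal inequality follows from $|S_hf|\le|f|+V_{N_*}$. By part 2, $S_hf$ has a limit almost everywhere as $h\to0$. The limit is $f$, because $\|S_{2^{-a}}f-f\|\to0$ by Proposition 1.

The bound in part 4 follows from part 3 and (10) for $N_M$. For sharpness, apply the converse in Theorem 2 to $N_M$. At each point, the $M$ selected increments have at most $2M$ end points, which can be used as bandwidths. □

### 4.2 Least squares on nested partitions

Piecewise polynomial fits on nested partitions do not form a martingale, except in degree zero. The next result shows that they obey the same variation bounds. It holds for arbitrary regressors. Fix a gauge with $\beta_N<\infty$, and write

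$$[u]=\max|u|+V_N(u)/\beta_N$$

for a finite sequence $u$. The product rule for increments, and (7) together with $\beta_N\ge1$, give

$$[uv]\le[u][v],\qquad[u]^2\le10\sum_k\big[u|_{I_k}\big]^2.\tag{11}$$

**Proposition 2** *Let $\mathcal D_0,\dots,\mathcal D_n$ be finite measurable partitions of a finite measure space, each refining the previous one. Let $\mathcal V\subset L^2(\mu)$ be a subspace of dimension at most $m$. Let $E_a$ be the orthogonal projection onto the span of $\{1_Qv:Q\in\mathcal D_a,\ v\in\mathcal V\}$. Then*

$$\big\|\,[(E_af)_{a=0}^n]\,\big\|\le(53^m-1)\|f\|.$$

The maximal part of this bound follows from Culiuc and Treil [2015], with a better dependence on $m$. The proof below does not use their theorem.

**Proof.** We use induction on $m$, the case $m=0$ being trivial. Write $\mathcal V=\mathcal V'+\mathbb R\varphi$ with $\dim\mathcal V'\le m-1$. Let $E_a'$ be the projections for $\mathcal V'$, put $E_{n+1}'=\mathrm{Id}$, and let $r_a=\varphi-E_a'\varphi$. The usual formula for an added regressor reads

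$$E_af=E_a'f+c_Qr_a\quad\text{on }Q\in\mathcal D_a,\qquad c_Q=\frac{\langle f,r_a\rangle_Q}{\|r_a\|_Q^2},\tag{12}$$

with the convention $0/0=0$.

*Step 1: the coefficients form a martingale.* Regard the cells as the nodes of a forest, distinguishing cells of different levels. Write $Q'\preceq Q$ if $Q'$ is $Q$ or a descendant of $Q$. For $Q\in\mathcal D_a$, put $\Delta_Q=1_Q(E_{a+1}'-E_a')$. These are mutually orthogonal projections, and $1_Qr_a=\sum_{Q'\preceq Q}\Delta_{Q'}\varphi$.

Define a measure $\pi$ and a function $\gamma$ on the set of nodes by

$$\pi(Q)=\|\Delta_Q\varphi\|^2,\qquad\gamma(Q)=\langle\Delta_Qf,\Delta_Q\varphi\rangle/\pi(Q).$$

Then $\sum_Q\gamma(Q)^2\pi(Q)\le\|f\|^2$. For $Q\in\mathcal D_a$,

$$\|r_a\|_Q^2=\sum_{Q'\preceq Q}\pi(Q'),\qquad c_Q=\frac{\sum_{Q'\preceq Q}\gamma(Q')\pi(Q')}{\sum_{Q'\preceq Q}\pi(Q')}.\tag{13}$$

Let $\mathcal G_a$ be the partition of the nodes into the subtrees rooted at level $a$ and the single nodes of level less than $a$. These partitions refine as $a$ grows, so $Z_a=\mathbb E_\pi(\gamma\mid\mathcal G_a)$ is a martingale. Let $Q$ have $\pi(Q)>0$, with chain of ancestors $Q_0,\dots,Q_b=Q$. By (13), $Z_a(Q)=c_{Q_a}$ for $a\le b$.

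For every node define $\Phi(Q)=[(c_{Q_0},\dots,c_{Q_b})]$. This does not decrease from parent to child. Doob's inequality and Lemma 4, applied after normalising $\pi$ if it is nonzero, give

$$\sum_Q\Phi(Q)^2\pi(Q)\le(2+5)^2\|f\|^2.\tag{14}$$

*Step 2: the residuals.* Let $Q\in\mathcal D_b$. For $a\ge b$ we have $r_a=r_b-E_a'r_b$. The induction hypothesis on the measure space $Q$, together with (13), yields

$$\int_Q[(r_a)_{a=b}^n]^2\,d\mu\le53^{2(m-1)}\sum_{Q'\preceq Q}\pi(Q').\tag{15}$$

*Step 3: the product.* For $k\in\mathbb Z$, let $\mathcal S_k$ be the set of maximal nodes with $\Phi>2^k$. Their subtrees partition $\{\Phi>2^k\}$.

Fix $x$, let $Q_a(x)$ be its cell of level $a$, and put $u_a=c_{Q_a(x)}r_a(x)$. Split the levels into the intervals

$$I_k=\{a:2^k<\Phi(Q_a(x))\le2^{k+1}\}$$

and an initial interval on which $\Phi$ and $u$ vanish. If $I_k$ is nonempty, its first cell belongs to $\mathcal S_k$, and (11) gives $[u|_{I_k}]\le2^{k+1}[r(x)|_{I_k}]$. Using (11), (15) and (14), in that order,

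$$\begin{aligned}
\|[u]\|^2&\le10\cdot53^{2(m-1)}\sum_k4^{k+1}\pi(\Phi>2^k)\\
&\le10\cdot53^{2(m-1)}\cdot\tfrac{16}3\cdot49\,\|f\|^2\le\big(52\cdot53^{m-1}\big)^2\|f\|^2.
\end{aligned}$$

By (12), the constant for $\mathcal V$ is at most $(53^{m-1}-1)+52\cdot53^{m-1}=53^m-1$. □

### 4.3 Proof of the upper bound in Theorem 2

By rescaling and Fatou's lemma, it suffices to treat $h\in[0,1]$. Take $\omega$ from Proposition 1. Define $u(h)=E_a^\omega f(x)$ for $h\in H_a$, and $u(0)=f(x)$.

Apply Proposition 2 with $\mathcal V=\Pi$ and let $n\to\infty$. This gives $\|V_N(u)\|\le53^m\beta_N\|f\|$. The end point $h=0$ may be included because a subsequence of $E_a^\omega f$ converges to $f$ almost everywhere.

For the remainder, (7) and (8) give

$$V_N\big(h\mapsto S_hf(x)-u(h)\big)^2\le V_2\big(h\mapsto S_hf(x)-u(h)\big)^2\le5\sum_aR_a(x)^2.$$

Integrating, and using $\beta_N\ge1$, proves (10). □

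## 5 Statistical consequences

### 5.1 Thresholding

Let $Y_i=f(x_i)+\sigma Z_i$ at distinct points $x_i$, with independent standard normal errors, and take $\mu=\sum_i\delta_{x_i}$. Let $T$ satisfy part 2 or 3 of Theorem 1, and suppose that it does not depend on the responses. Write $\theta=Tf$ in $n'\ge2$ orthonormal coordinates.

By the upper frame bound, the $k$th coordinate of $TY$ has variance $\sigma_k^2\le C\sigma^2$. Soft threshold it at $\sigma_k\sqrt{2\log n'}$ to obtain $\widehat\theta_k$. The risk of $\widehat\theta_k$ is at most $(2\log n'+1)(\sigma_k^2/n'+\min(\theta_k^2,\sigma_k^2))$ [Donoho and Johnstone, 1994]. For $\widehat f=T^\dagger\widehat\theta$, the lower frame bound then gives

$$\mathbb E\|\widehat f-f\|^2\le C\log n'\,\Big(\sigma^2+\sum_k\min(\theta_k^2,\sigma_k^2)\Big).$$

Here $C$ also depends on $\Lambda$ and $\nu$, but not on the design.

### 5.2 Consistency uniformly in the bandwidth

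Distribution-free consistency of local polynomial regression is known for trimmed weights [Stone, 1977] and for constrained coefficients [Kohler, 2002]. Those results concern prediction at a new point. Dony et al. [2006] obtain uniformity in the bandwidth, in supremum norm, for designs with a density. At the sample points, neither a modification of the estimator nor a density is needed.

**Theorem 3** *Let the kernel be as in Section 2.1. Let $(X_i,Y_i)$ be independent copies of any pair $(X,Y)$ in $\mathbb R^D\times\mathbb R$ with $\mathbb EY^2<\infty$. Put $f(x)=\mathbb E(Y\mid X=x)$, and let $\widehat f_h$ be the local polynomial estimator based on $n$ observations. If $\underline h_n\le\overline h_n$, $\overline h_n\to0$ and $n\underline h_n^D\to\infty$, then*

$$\mathbb E\,\frac1n\sum_{i=1}^n\ \sup_{\underline h_n\le h\le\overline h_n}\big|\widehat f_h(X_i)-f(X_i)\big|^2\to0.$$

**Proof.** See Appendix D.

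The supremum is inside the sum. The theorem therefore covers every selection rule, global or local, whose bandwidths stay in this range.

## 6 Conclusions

Under the kernel assumptions of Section 2.1, the direct transform with geometrically decreasing bandwidths is stable on every design, in every dimension. Stability needs no lower bound on the number of points in a window. Tuning global bandwidths on the data increases the energy by at most a constant factor. Tuning $M$ bandwidths at each point costs a factor of order $\log\log M$ in the worst case.

The results have four limitations. They concern $L^2$ of the design, and not extrapolation away from it. They do not cover discontinuous kernels or kernels with unbounded support. They do not establish stability of the cascaded prediction steps of Jansen and Amghar [2017]. Finally, the constants have not been optimised, and the one obtained in Theorem 2 grows exponentially with $m$.

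## A Proof of Proposition 1

We use the standard one-third trick. For $t\in\{0,\frac13,\frac23\}^D$, the cubes $2^{-k}(i+(-1)^kt+[0,1)^D)$, with $k\in\mathbb Z$ and $i\in\mathbb Z^D$, form a nested grid. A closed cube of side less than $2^{-k}/3$ lies in a level $k$ cube of one of these grids, because each of its edges projects onto an interval containing at most one point of $2^{-k}\mathbb Z/3$.

Let $G_k^t$ be the piecewise polynomial projection for level $k$ of grid $t$, and put $g_k^t=G_{k+1}^tf-G_k^tf$. Then $g_k^t$ is orthogonal to $\Pi$ on every cube of level $k$, and $\sum_k\|g_k^t\|^2\le\|f\|^2$.

Fix $x$ and $a$. Choose $t$ such that $B_a(x)$ lies in one cube of level $a-4$. On that cube $G_{a-4}^tf$ is a polynomial $q$. For $w\in\mathcal W_a(x)$, polynomial reproduction and continuity of $f\mapsto P_wf(x)$ give

$$P_wf(x)=q(x)+\sum_{k\ge a-4}P_wg_k^t(x).\tag{16}$$

The cube of $E_a^\omega$ containing $x$ lies in $B_a(x)$. So, for almost every $x$,

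$$E_a^\omega f(x)=q(x)+E_a^\omega(f-G_{a-4}^tf)(x).\tag{17}$$

By Lemmas 1 and 2,

$$|P_wg_k^t(x)|\le C\,2^{-(k-a)\alpha/2}\kappa_a(x)^{1/2}\|g_k^t\|_{B_a(x)}.\tag{18}$$

By (1), the weights in (2) increase with $h$. Apply (5) along any increasing sequence in $H_a$, take square roots, and sum using the Cauchy–Schwarz inequality. Both factors telescope. Hence the total variation of $h\mapsto S_hg_k^t(x)$ on $H_a$ is at most $\kappa_a(x)^{1/2}\|g_k^t\|_{B_a(x)}$.

The square of $V_2$ is at most twice the supremum norm times the total variation. With (18), this gives

$$V_2\big(h\mapsto S_hg_k^t(x);H_a\big)\le C\,2^{-(k-a)\alpha/4}\kappa_a(x)^{1/2}\|g_k^t\|_{B_a(x)}.\tag{19}$$

By (16)–(19), both bounds in (8) hold with $R_a=U_a+U_a^\omega$, where

$$U_a(x)=C\sum_t\sum_{k\ge a-4}2^{-(k-a)\alpha/4}\kappa_a(x)^{1/2}\|g_k^t\|_{B_a(x)},\qquad U_a^\omega=\sum_t\big|E_a^\omega(f-G_{a-4}^tf)\big|.$$

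Minkowski's inequality and (4) show that

$$\|U_a\|\le C\sum_t\sum_{k\ge a-4}2^{-(k-a)\alpha/4}\|g_k^t\|.$$

Young's inequality for convolutions on $\mathbb Z$ then gives $\sum_a\|U_a\|^2\le C\|f\|^2$.

Now let $\omega$ be uniform on $[0,1)^D$, and let $Q$ be a level $k$ cube of grid $t$. If $Q$ lies inside one cube of $E_a^\omega$, then $E_a^\omega(1_Qg_k^t)=0$. The probability that it does not is at most $D2^{a-k}$. As $E_a^\omega$ is a contraction,

$$\mathbb E_\omega\|E_a^\omega g_k^t\|^2\le D\,2^{a-k}\|g_k^t\|^2.$$

Since $f-G_{a-4}^tf=\sum_{k\ge a-4}g_k^t$, the inequalities of Minkowski and Young give $\mathbb E_\omega\sum_a\|U_a^\omega\|^2\le C\|f\|^2$. Some $\omega$ therefore satisfies this bound. □

## B Proofs of Lemmas 4 and 5

**Lemma 4.** The use of an embedding follows Lépingle [1976]. By the Skorokhod embedding for martingales [Hall and Heyde, 1980, Theorem A.1], $(Z_a-Z_0)_a$ has the law of $(W_{\tau_a})_a$ for stopping times $0=\tau_0\le\dots\le\tau_n=\tau$ with $\mathbb E\tau=\mathbb E(Z_n-Z_0)^2$.

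On $[0,\tau]$, the path is the sum over $k\in\mathbb Z$ of $1_{\tau>2^k}(W_{t\wedge2^{k+1}}-W_{t\wedge2^k})$. Hence

$$V_N(W;[0,\tau])\le\sum_k1_{\tau>2^k}2^{k/2}\zeta_k,\qquad\zeta_k=2^{-k/2}V_N(W;[2^k,2^{k+1}]).$$

Each $\zeta_k$ has second moment $\beta_N^2$ and is independent of the past at time $2^k$. Split it into its mean and its centred part. The means contribute at most $\beta_N\sqrt\tau/(1-2^{-1/2})$. The centred terms are orthogonal, with total second moment at most

$$\beta_N^2\sum_k2^k\,\mathbb P(\tau>2^k)\le2\beta_N^2\,\mathbb E\tau.$$

The claim follows because $(1-2^{-1/2})^{-1}+\sqrt2<5$. □

**Lemma 5.** For $k\ge0$, mark the successive times at which $W$ has moved by $2^{-k}$ since the previous mark, starting from time $0$. Let $n_k$ be the number of marks in $(0,1]$. The gaps are independent copies of $4^{-k}\tau$, where $\tau$ is now the exit time from $(-1,1)$. With $\vartheta=\mathbb Ee^{-\tau}<1$, Markov's inequality gives

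$$\mathbb P(n_k\ge y4^k)\le(e\vartheta^y)^{4^k}.$$

So $\Xi=\sup_k4^{-k}n_k$ has an exponential tail.

In any partition, at most $n_k$ absolute increments exceed $2^{1-k}$, since each such increment contains a mark in its interior. Let $\xi_i^*>0$ be the $i$th largest absolute increment. Taking the least $k\ge0$ with $\xi_i^*>2^{1-k}$, we find

$$i(\xi_i^*)^2\le\Xi':=\Big(16+4\max_{[0,1]}W^2\Big)\Xi.$$

Thus $V_{N_*}(W;[0,1])^2\le4\Xi'$, which is integrable.

For $N_M$, let $\chi(s)=s^2/\log\log(e^e+1/s)$, with $\chi(0)=0$. Taylor [1972] proves that the supremum of $\sum_i\chi(|\xi_i|)$ over the Brownian increments of all partitions of $[0,1]$ is almost surely finite. Among any $M$ increments, those below $M^{-1/2}$ contribute at most one to the sum of squares. The others satisfy $\xi_i^2\le\chi(|\xi_i|)\log\log(e^e+\sqrt M)$. Therefore

$$\sup_{M\ge3}V_{N_M}(W;[0,1])\big/\sqrt{\log\log M}$$

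is an almost surely finite measurable seminorm of a Gaussian process. Such a seminorm is square integrable [Fernique, 1970], which gives the upper bound.

For the lower bound, Lewko and Lewko [2011, Theorem 2] show that the squared variation $V_2^2$ of a standard Gaussian walk with $M$ steps, divided by $2M\log\log M$, tends to one in probability. Apply this to $W$ at the times $i/M$. Bounded values of $M$ are covered by $\beta_{N_M}\ge1$. □

## C Proof of the converse in Theorem 2

Take a dyadic step function $f$ and finitely many positive bandwidths. As the grid is refined, the Riemann sums in the normal equations converge uniformly in $x\in[0,1]^D$. The limiting design matrices are uniformly positive definite. So, for these $f$ and these bandwidths, the inequality with constant $\Gamma$ holds for Lebesgue measure on $[0,1]^D$.

Let $\varepsilon_k$ be the $k$th Rademacher function of the first coordinate. For fixed $h$, weak convergence gives $S_h\varepsilon_k(x)\to0$ as $k\to\infty$. For fixed $k$ and almost every $x$, $S_h\varepsilon_k(x)=\varepsilon_k(x)$ once $h$ is small.

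Fix $l\ge1$ and $\delta>0$. Starting from $h_0=1$, choose alternately $k_1$ large, $h_1$ small, $k_2$ larger, $h_2$ smaller, and so on. For $f=l^{-1/2}\sum_{i\le l}\varepsilon_{k_i}$, which has norm one, this can be done so that

$$\Big|S_{h_j}f-l^{-1/2}\sum_{i\le j}\varepsilon_{k_i}\Big|\le\delta,\qquad j=0,\dots,l,$$

outside a set of measure $\delta$. Letting $\delta\to0$ shows that $\Gamma^2$ is at least the second moment of $V_N$ for the normalised simple random walk with $l$ steps.

Let $l\to\infty$. The central limit theorem and Fatou's lemma give $\Gamma^2\ge\mathbb E\,V_N(W;I)^2$ for every finite $I\subset[0,1]$. As $I$ increases to a dense set, monotone convergence and continuity of $W$ give $\Gamma\ge\beta_N$. □

## D Proof of Theorem 3

Let $\mu$ be the empirical probability measure of the $X_i$. Responses at tied points may be replaced by their mean, which leaves the fit unchanged and does not increase their norm. By Corollary 1, any responses $U_i$ satisfy

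$$\frac1n\sum_i\sup_h|S_hU(X_i)|^2\le\frac Cn\sum_iU_i^2.\tag{20}$$

Given $\delta>0$, write $Y=g(X)+\varepsilon+U$, where $g$ is bounded and Lipschitz, $|\varepsilon|\le b$ for some constant $b$, $\mathbb E(\varepsilon\mid X)=0$, and

$$\mathbb EU^2+\mathbb E(f(X)-g(X))^2\le\delta.$$

To obtain this, approximate $f$ by $g$, and let $\varepsilon$ be a truncation of $Y$ minus its conditional mean. By (20), the terms $U$ and $f-g$ contribute at most $C\delta$. It remains to show that the contributions of $g$ and $\varepsilon$ tend to zero. We may assume $\overline h_n\le1$.

For $h\in H_a$, reproduction of constants and Lemma 1 give

$$|S_hg(x)-g(x)|^2\le\operatorname{Lip}(g)^2\,4^{-a}\kappa_a(x)\,\mu(B_a(x)).$$

Integrate using (4), and sum over the octaves that meet $(0,\overline h_n]$. The contribution of $g$ is at most $C\operatorname{Lip}(g)^2\,\overline h_n^2$, which tends to zero.

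For the noise, condition on the design and fix a design point $x$. With $w_h$ the weight in (2),

$$S_h\varepsilon(x)=\frac1n\sum_iw_h(X_i)\psi_{w_h}(X_i)\varepsilon_i.$$

Let $\underline h_n\in H_a$. For $h\ge\underline h_n$, the leverage $t(h)=\ell_{w_h}(x)$ lies in $[0,\kappa_a(x)]$. By Hoeffding's inequality, $S_h\varepsilon(x)$ is sub-Gaussian with variance parameter $b^2t(h)/n$. By (6), its increments are sub-Gaussian with variance parameter $b^2|t(h)-t(h')|/n$. Dudley's chaining bound, on an interval with the square root metric, gives

$$\mathbb E\Big(\sup_{h\ge\underline h_n}|S_h\varepsilon(x)|^2\ \Big|\ X_1,\dots,X_n\Big)\le Cb^2\kappa_a(x)/n.$$

By Lemma 1, $\int\kappa_a\,d\mu$ is at most $2m$ times the number of occupied cells of side $\rho2^{-a-2}$. For every $R\ge1$, the expected number of such cells is at most $C(R/\underline h_n)^D+n\,\mathbb P(|X|>R)$. The contribution of the noise is therefore at most

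$$Cb^2\Big(\frac{R^D}{n\underline h_n^D}+\mathbb P(|X|>R)\Big).$$

Let $n\to\infty$, then $R\to\infty$, and finally $\delta\to0$. □
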